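# The Largest Gain of Premixing Over Overhearing-Based Network Coding With Varying Channel Quality: 8/7 for 2 Flows and Θ(log K) for K Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves $K$ clients over a packet erasure channel. The channel quality is i.i.d. over time and known before each slot, and all acknowledgements are public. Classical inter-session network coding combines packets only after they have been overheard. For two clients, Kuo and Wang reach capacity by also *premixing* packets that nobody has heard. We ask how large the gain of premixing can be.

Our baseline is the class of *overhearing-based* schemes, defined by a bookkeeping rule that the 5-operation scheme, the COPE coding rule and packet evolution all satisfy. We compare block-code rate regions and maximize over all channels, allowing correlated receptions. For two clients the largest gain is exactly $8/7$. For $K$ clients it lies between $(\frac12-o(1))\ln K$ and $(1+o(1))\ln K$.

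The lower bound comes from a new $K$-client premixing scheme built from a high-rate locally decodable code. On explicit channels it delivers $1-o(1)$ packets per slot using only XORs, while every overhearing-based scheme delivers at most $(2+o(1))/\ln K$. The construction also shows that the largest gain of coding across channel qualities, over arbitrary coding within each quality, is $(1+o(1))\ln K$.

## I. Introduction

Inter-session network coding (INC) turns packets that reach the wrong client into throughput. If client 2 has overheard a packet $X$ of client 1, and client 1 has overheard a packet $Y$ of client 2, then one transmission of $[X+Y]$ serves both. This principle underlies COPE [2]. With suitable refinements, it achieves the feedback capacity of a fixed erasure channel for two clients [3], for three clients, and for any number of symmetric clients [4], [5].

When the channel quality varies, waiting for overhearing is suboptimal [1], [6], [7]. Kuo and Wang [1] give the following example. Under quality 1, exactly one of two clients hears the slot, each with probability $1/2$. Under quality 2, both hear it. The two qualities are equally frequent. The source sends $[X+Y]$ under quality 1 although both packets are fresh, an operation called *Premixing*. Under quality 2 it sends the packet of the client that missed the sum, and both clients decode. The sum rate is 1. The five classical operations (two uncoded, one XOR and two degenerate XORs) reach only $7/8$.

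The example raises a natural question. **Is premixing always a small correction, or can it change the order of the throughput?** For two clients this is a comparison of two linear programs over all channels. For many clients there are two further obstacles.

**Challenge 1:** In the example, half of the slots reach everybody, so even routing is efficient. For a large gain, almost every slot must go to a small and unpredictable audience. A premixed packet must be useful whichever audience receives it, and the later repair must be almost free.

**Challenge 2:** We must bound all schemes that wait for overhearing, under every scheduling policy. The usual outer bounds hold for premixing too, so they cannot separate the two classes.

Our contributions are as follows. The model and the baseline class are defined in Section II.

*Contribution 1:* On every 2-client channel, the five classical operations achieve $7/8$ of the whole capacity region. The example of [1] is therefore a worst case.

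*Contribution 2:* We extend premixing to many clients, on a family of channels whose audiences are punctured lines of a finite affine space. All audiences of one quality are congruent modulo a small linear space, so only a vanishing fraction of the slots is spent on repair.

*Contribution 3:* We prove that overhearing-based schemes lose a logarithmic factor on some of these channels. The largest gain of premixing is thus $\Theta(\log K)$, and we determine it asymptotically within a factor of 2.

*Contribution 4:* The same construction shows that the largest gain of coding across qualities is $(1+o(1))\ln K$. Here the baseline may use any code within each quality.

**Organization of this work:** Section II gives the model and three standard tools. Section III settles the 2-flow case. Section IV presents the new scheme, and Section V the converse. Section VI combines them.

**Related Results:** The 2-client capacity region is due to Wang and Han [6]. Heindlmaier and Saeedi Bidokhti [7] give linear programs for the 2-client regions with and without premixing, which they call proactive coding or poisoning. That capacity can exceed the average of the per-quality regions was noted in [8]. We know of no earlier determination of the worst-case 2-client gap, and of no example in which the gain over packet evolution [4] grows with $K$.

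The harmonic numbers below are familiar from [4], [5], [9]. Our $\ln K$ upper bound is a routine use of their tools, included to show that the constructions have the right order. Our rank estimate is the lifting argument of Guo, Kopparty and Sudan [10]. In index coding, algebraic codes are known to beat XORs of mutually known packets [11], and there is a duality with locally repairable codes [12]. There the side information is given, whereas here the source must create it. Mixing in advance also resembles coded cache placement [13].

## II. Problem Formulation and Existing Results

### A. The $K$-Client Broadcast Erasure Channel

Packets are bit strings of a fixed length, and $+$ is bitwise XOR. We write $[K]=\{1,\dots,K\}$ and $H_m=1+\frac12+\dots+\frac1m$.

*Time-varying channel:* The quality $\mathsf{cq}(t)$ is i.i.d. on a finite set and equals $c$ with probability $f_c>0$. In slot $t$ the source sends one packet, which is heard exactly by a random set $T(t)\subseteq[K]$. Given $\mathsf{cq}(t)=c$, this set has an arbitrary law depending on $c$, independently of the past and of the data. Put
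$$p_c(S)=\Pr\{T(t)\cap S\ne\emptyset\mid \mathsf{cq}(t)=c\}.$$

*Feedback:* The source learns $\mathsf{cq}(t)$ before slot $t$ and $T(t)$ after it. The clients know all qualities and reception sets, and common randomness is allowed.

*Rates:* A vector $R$ is achievable if in $n$ slots every client $i$ can decode its own $\lfloor nR_i\rfloor$ independent uniform packets with probability tending to 1. The capacity region $\mathcal C$ is the closure of the achievable vectors. Let $\mathcal C_c$ be the capacity region when the quality is always $c$. Separate coding within each quality gives
$$\mathcal C_{\rm sep}=\sum_c f_c\,\mathcal C_c .$$

### B. Coding Without Premixing

**Definition 1.** A scheme is *overhearing-based* if in every slot, before the reception set is revealed, it can name a *list* of original packets, at most one per client, such that the following hold.

* **(L1)** If distinct packets $P$ and $P'$ are listed together, then the owner of $P'$ has heard an earlier slot in which $P$ was listed.
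* **(L2)** With probability tending to 1, every packet is listed in some slot that its owner hears.

The closure of the rates achieved by such schemes is $\mathcal C_{\rm ob}$.

The list records the packets on whose behalf a slot is used. The definition places no other restriction on the transmitted symbol, and it covers the standard schemes:

* For the five operations and the COPE rule, list the packets in the XOR.
* For packet evolution [4], list the target packets. The overhearing set of a packet contains only clients that heard a slot in which it was a target.
* For $\mathsf{CODE1}_{pub}$ of [5], regard each unit of a counter $K^i_{\mathcal S}$ as a packet of client $i$. List one unit from each positive counter of the queue being served.

**Definition 2.** The *premixing gain* $G(K)$ is the least $\theta$ such that $\mathcal C\subseteq\theta\,\mathcal C_{\rm ob}$ for every $K$-client channel. The *joint-coding gain* $G_{\rm sep}(K)$ is defined in the same way with $\mathcal C_{\rm sep}$.

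The three regions are closed, convex, and closed under decreasing a coordinate. Inclusions between their multiples can therefore be checked on weighted sums $w\cdot R$ with $w\ge0$.

### C. Three Standard Tools

The first tool lets the source use the qualities in any order.

**Lemma 1.** Suppose a scheme delivers $\lfloor nR_i\rfloor$ packets to each client $i$ in a fixed number of stages. Suppose that stage $h$ uses only quality $c_h$ and takes at most $\tau_hn+o(n)$ slots, all with probability tending to 1. If $\sum_{h:c_h=c}\tau_h\le f_c$ for all $c$, then $R\in\mathcal C$. If the scheme is overhearing-based, then $R\in\mathcal C_{\rm ob}$.

*Proof:* Divide time into frames of $(1+\delta)n$ slots. Run $m$ independent copies of the scheme, with copy $\mu$ executing stage $h$ in frame $\mu+h$. A frame hosts each stage at most once, and with probability tending to 1 it has enough slots of every quality. Unused slots get empty lists. Let $n\to\infty$, then $m\to\infty$ and $\delta\to0$. ∎

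The second is the degraded-channel bound of [4]–[7] in weighted form.

**Lemma 2.** For every $R\in\mathcal C$, every $w\ge0$ and every ordering $\pi$ of the clients,
$$w\cdot R\le\sum_c f_c\max_j\; w_{\pi(j)}\,p_c(\{\pi(1),\dots,\pi(j)\}).$$

The third evaluates a binary variant of the scheme of [5].

**Lemma 3.** Suppose each slot is heard by client $i$ alone with probability $r_i>0$, and by nobody with probability $1-\rho$, where $\rho=\sum_i r_i$. Let $M$ be an integer with $r_i\ge\rho/M$ for all $i$. Then an overhearing-based XOR scheme delivers $\lfloor nr_i\rfloor$ packets to each client $i$ within $nH_M+o(n)$ slots with probability tending to 1, whatever the packet contents.

Lemmas 2 and 3 are proved in Appendices A and B.

## III. The 5 Operations Achieve 7/8 of the 2-Flow Capacity

**Proposition 1.** On every 2-client channel the five operations achieve $\frac78\mathcal C$. Moreover, $G(2)=8/7$.

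*Proof:* Write $p_1,p_2,p$ for $p_c(\{1\}),p_c(\{2\}),p_c(\{1,2\})$, so that $\max(p_1,p_2)\le p\le p_1+p_2$. Let $\mathsf E$ denote the average over $c$.

*Step 1: The 5-operation region.* Split the slots of each quality into fractions $x_1,x_2,x_0$, which may depend on $c$. They are reserved for client 1, for client 2, and for shared use. As in [7], the five operations achieve every $R\ge0$ with
$$R_i\le \mathsf E[p_i(x_i+x_0)],\qquad R_i\le\mathsf E[p\,x_i],\qquad i=1,2. \tag{1}$$

To see this, reduce $R$ slightly and use Lemma 1 to put the shared slots last. In a slot reserved for client $i$, send one of its unheard packets if any remain, and otherwise an overheard undelivered one. By the second inequality, no unheard packet remains when the shared slots begin. In a shared slot, XOR one overheard undelivered packet from each client that has one. Until client $i$ is finished, it decodes a new packet whenever it hears one of its reserved slots or a shared slot. By the first inequality it finishes.

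*Step 2: Duality.* Fix $w\neq0$ with, say, $w_1\ge w_2\ge0$. By linear programming duality, the maximum of $w\cdot R$ over (1) equals the minimum of $\mathsf E[\psi]$ over $u,v\ge0$ with $u+v=w$, where
$$\psi=\max\{A_1,A_2,B\},\qquad A_i=u_ip_i+v_ip,\qquad B=u_1p_1+u_2p_2 .$$
Take a minimizer and put $U=u_1+u_2$ and $V=v_1+v_2$.

We may assume $U\ge w_1$. Otherwise raise $u_1$ to $w_1-u_2$ and lower $v_1$ to $u_2$. This does not increase $A_1$ or $A_2$, and afterwards $B\le A_1$.

From $U\ge w_1\ge w_2$ we get $V\le U$ and $(U-w_1)(U-w_2)\ge0$. The latter says $w_1w_2\ge UV$. Also $v_1v_2\le V^2/4\le UV/4$. Using $p_1+p_2\ge p$, we obtain for every quality
$$U\psi\ \ge\ u_2A_1+u_1A_2\ \ge\ (w_1w_2-v_1v_2)\,p\ \ge\ \tfrac34UVp. \tag{2}$$

*Step 3: Comparison with capacity.* Let $u_i'=\min\{\frac87u_i,w_i\}$ and $v_i'=w_i-u_i'$. Apply Lemma 2 with order $(1,2)$ and weights $(u_1',v_2')$, and again with order $(2,1)$ and weights $(v_1',u_2')$. Adding the two bounds gives, for $R\in\mathcal C$,
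$$w\cdot R\le\mathsf E\big[\max\{u_1'p_1,v_2'p\}+\max\{u_2'p_2,v_1'p\}\big].$$

The bracket is the largest of four sums, and each is at most $\frac87\psi$:

* We have $u_1'p_1+u_2'p_2\le\frac87B$.
* For $i=1,2$ we have $u_i'p_i+v_i'p\le A_i$, because $u_i'\ge u_i$.
* The last sum is $(v_1'+v_2')p$. If some $v_i'=0$, it is at most $\max\{A_1,A_2\}$. Otherwise it equals $(V-U/7)p\le\frac67Vp$, which is at most $\frac87\psi$ by (2).

Hence $w\cdot R\le\frac87\mathsf E[\psi]$. This proves the first claim and $G(2)\le8/7$.

*Step 4: Tightness.* On the channel of Section I we have $(\frac12,\frac12)\in\mathcal C$. Consider any overhearing-based scheme on it. Give a packet value 1 if its owner has heard a slot listing it, value $\frac12$ if only the other client has, and value 0 otherwise.

A list of one packet raises the expected total value by at most $\frac34$ under quality 1, and by at most 1 under quality 2. In a list of two packets, both already have value at least $\frac12$ by (L1). The increase is then at most $\frac12$ and 1, respectively. The expected increase per slot is thus at most $\frac78$, and (L2) gives $R_1+R_2\le\frac78$. ∎

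## IV. The Proposed $K$-Flow Premixing Scheme

We first restate the 2-client example. The vector of wanted packets can be written in two ways:
$$(X,Y)=[X+Y]\,(1,0)+Y\,(1,1)=[X+Y]\,(0,1)+X\,(1,1).$$
The two possible audiences $(1,0)$ and $(0,1)$ are congruent modulo the space $\{00,11\}$. Whoever hears the premixed packet, the remaining demand lies in that space. We now build channels on which the corresponding space has vanishing relative dimension.

### A. The Channels

Let $q=2^s$, let $d\ge2$, and put $\mathbb F=\mathsf{GF}(q)$ and $\mathbb E=\mathsf{GF}(q^d)$. We use two choices of an $\mathbb F$-vector space $\mathbb A$ of dimension $k$, with directions $\delta(x)$ indexed by $x\in\mathbb E$:

* **Type I:** $\mathbb A=\mathbb F\times\mathbb E$, $\ \delta(x)=(1,x)$, $\ k=d+1$.
* **Type II:** $\mathbb A=\mathbb F\times\mathbb E\times\mathbb E$, $\ \delta(x)=(1,x,x^{q+1})$, $\ k=2d+1$.

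The clients are the $N=q^k$ points of $\mathbb A$. Let $\mathcal L$ be the set of lines $z+\mathbb F\delta(x)$. Fix a surjective $\mathbb F$-linear map $\lambda:\mathbb E\to\mathbb F$. The *anchor* of a line $\ell$ with direction $\delta(x)$ is its unique point with first coordinate $\lambda(x)$. The *punctured line* $\ell^\circ$ is $\ell$ without its anchor.

Every point lies on $q^d$ lines of $\mathcal L$ and anchors
$$g=q^{d-1}$$
of them. So $|\mathcal L|=gN$, and every point lies in $(q-1)g$ punctured lines.

The channel has one quality for each $z\in\mathbb A$, with frequency $1/N$. **Under quality $z$, the reception set is uniform over the $g$ punctured lines anchored at $z$.** These $g$ sets are pairwise disjoint.

We will need a symmetry. For $u\in\mathbb E$, consider the invertible $\mathbb F$-linear map
$$(a,y,y')\mapsto(a,\ y+au,\ y'+uy^q+u^qy+au^{q+1}),$$
with the third coordinate omitted for Type I. It sends $\delta(x)$ to $\delta(x+u)$. Together with the translations, these maps generate a finite group $\Gamma$ that acts transitively on $\mathbb A$ and on $\mathcal L$. It need not preserve anchors.

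### B. The Lines Span a Small Space

Let $\mathbf 1_S$ denote the indicator vector of $S$. Let $L\subseteq\mathsf{GF}(2)^{\mathbb A}$ be the span of $\{\mathbf 1_\ell:\ell\in\mathcal L\}$. The next estimate follows [10].

**Lemma 4.** Let $b$ be the least integer with $2^b>k$. Then $\dim L\le\varepsilon N$, where $\varepsilon=(1-2^{-kb})^{\lfloor s/b\rfloor}$.

*Proof:* Identify $\mathbb A$ with $\mathbb F^k$. Rank does not change under field extension. So the functions $\mathbb A\to\mathbb F$ that sum to zero on every line of $\mathcal L$ form a space of dimension $N-\dim L$.

The $N$ monomials $\prod_i y_i^{a_i}$ with $0\le a_i<q$ are linearly independent functions. Call a monomial *good* if, for some $j$ with $j+b\le s$, all the $a_i$ have binary digit 0 in positions $j,\dots,j+b-1$. Looking at $\lfloor s/b\rfloor$ disjoint blocks of positions shows that at most $\varepsilon N$ monomials are not good. It suffices to prove that a good monomial sums to zero on every line.

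On a line, the monomial becomes $\prod_i(\alpha_it+\beta_i)^{a_i}$. In characteristic 2 this is a combination of powers $t^e$ with $e=\sum_ie_i$, where the binary ones of $e_i$ are among those of $a_i$. The sum $\sum_{t\in\mathbb F}t^e$ vanishes unless $e=h(q-1)$ with $1\le h\le k$. In that case $2^{j+b}$ divides $e+h$.

However, each $e_i$ is congruent modulo $2^{j+b}$ to a number in $[0,2^j-1]$. So $e+h$ is congruent to a number in $[1,k2^j]$. Since $k2^j<2^{j+b}$, that case cannot occur. ∎

For fixed $d$, the number $\varepsilon$ decays exponentially in $s$, while $H_g=O(s)$. Hence
$$\varepsilon H_g\to0\qquad\text{as } s\to\infty. \tag{3}$$

### C. Encoding and Decoding Steps

Choose $\mathcal B\subseteq\mathcal L$ whose indicators form a basis of $L$. Choose $Z\subseteq\mathbb A$ whose unit vectors form a basis of a complement of $L$. A *batch* $W=(W_i)_{i\in\mathbb A}$ has one fresh packet per client. All linear algebra below is applied to each bit position separately.

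*Part I (premixing):* The source writes
$$W=\sum_{z\in Z}X_z\mathbf 1_{\{z\}}+W',\qquad W'\in L.$$
Each $X_z$ is an XOR of fresh packets. The source sends $X_z$ once, under quality $z$. Let $\ell_z^\circ$ be the punctured line that hears it.

*Part II (repair):* We have $\mathbf 1_{\{z\}}=\mathbf 1_{\ell_z^\circ}+\mathbf 1_{\ell_z}$ and $\mathbf 1_{\ell_z}\in L$. So, whichever lines occurred, the source can compute packets $Y_\ell$ such that
$$W=\sum_{z\in Z}X_z\mathbf 1_{\ell_z^\circ}+\sum_{\ell\in\mathcal B}Y_\ell\mathbf 1_\ell. \tag{4}$$
It delivers each $Y_\ell$ to all points of $\ell$, as described in Section IV-D. There are at most $\varepsilon N$ repair packets.

*Part III (decoding):* Coordinate $i$ of (4) reads
$$W_i=\sum_{z\in Z:\ i\in\ell_z^\circ}X_z+\sum_{\ell\in\mathcal B:\ i\in\ell}Y_\ell .$$
Client $i$ holds every term on the right and XORs them.

*Remark:* The code $L^\perp$ has rate near 1, and each of its symbols can be recovered from any of $g$ disjoint punctured lines. The scheme is the transpose of this local decoder, with the channel choosing the recovery set.

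### D. Performance Analysis

**Proposition 2.** On a channel of either type, the scheme achieves equal rates with sum $1/(1+2\varepsilon H_g)$. Each quality alone has sum capacity $1/H_g$.

*Proof:* Take $n$ batches, with $n$ a multiple of $|\Gamma|$. The group $\Gamma$ preserves $L$, so $(\gamma Z,\gamma\mathcal B)$ is a valid choice for every $\gamma\in\Gamma$. Use each $\gamma$ for equally many batches. Part I takes at most $n$ slots of each quality.

By transitivity, every line is assigned the same number
$$m=\frac{n\dim L}{gN}\le\frac{n\varepsilon}{g}$$
of repair packets. They must reach both the punctured line and its anchor.

In its role as an anchor, a point needs $mg$ packets. Spread these evenly over the $(q-1)g$ punctured lines that contain the point. A punctured line has $q-1$ points, so it gets at most $m+q$ packets in this way. It therefore suffices to deliver at most $2m+q$ prescribed packets to each punctured line.

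Under quality $z$, the $g$ punctured lines anchored at $z$ behave as $g$ single clients, each hearing alone with probability $1/g$. Lemma 3 with $M=g$ serves them within
$$g(2m+q)H_g+o(n)\le 2n\varepsilon H_g+o(n)$$
slots. Each quality is thus used at most $n(1+2\varepsilon H_g)+o(n)$ times to deliver $n$ packets to each of $N$ clients. Lemma 1 gives the first claim.

Now fix one quality. Clients outside its $g$ punctured lines hear nothing and have rate 0. Order the punctured lines arbitrarily and give the clients of the $j$-th one weight $1/j$. Put the other clients last, with weight 0. Lemma 2 bounds the weighted sum by $1/g$. Averaging over all orders gives $(H_g/g)\sum_iR_i\le1/g$. Lemma 3, applied to one client per punctured line, attains this bound. ∎

## V. Overhearing-Based Schemes Lose a Logarithmic Factor

In this section the channel is of Type II. A slot gives a listed packet up to $q-1$ new overhearers. We show that, in effect, only one of them can later be coded together with it.

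Let $\mathcal N(i)$ be the union of the punctured lines that contain $i$. In particular, $i\in\mathcal N(i)$.

**Lemma 5.** For every client $i$ and every quality $z$, we have $p_z(\mathcal N(i))\le q^{4-d}$.

*Proof:* First let $z=i$. A line anchored at $i$ differs from every line whose punctured part contains $i$, so the two meet only in $i$. Since $i$ does not hear quality $i$, the probability is 0.

Now let $z\ne i$, and put $v=z+i=(v_0,v_1,v_2)\ne0$. Suppose that the punctured line anchored at $z$ with direction $\delta(x)$ meets $\mathcal N(i)$. Then
$$a\,\delta(x)+a'\,\delta(x')=v$$
for some $x'\in\mathbb E$ and $a,a'\in\mathbb F$ with $a\ne0$. If $a'=0$ or $x'=x$, then $v$ is a nonzero multiple of $\delta(x)$, which determines $x$.

Otherwise fix the nonzero pair $(a,a')$. The second coordinate gives $x'=(v_1+ax)/a'$. Since $a'^{\,q+1}=a'^{\,2}$, the third coordinate becomes
$$a\,x^{q+1}+(v_1+ax)^{q+1}/a'=v_2 .$$
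If $a\ne a'$, the coefficient of $x^{q+1}$ is $a(1+a/a')\ne0$. If $a=a'$, the coefficient of $x^q$ is $v_1$, and $v_1=a(x+x')\ne0$. In both cases there are at most $q+1$ solutions $x$.

In total, at most $1+(q-1)^2(q+1)\le q^3$ of the $g=q^{d-1}$ reception sets meet $\mathcal N(i)$. ∎

**Proposition 3.** On a Type II channel with $d\ge6$, every $R\in\mathcal C_{\rm ob}$ satisfies
$$\sum_iR_i\le\frac1{(d-5)\ln q}+\frac1q .$$

*Proof:* Put $J=q^{d-5}$ and consider an overhearing-based scheme of $n$ slots. A packet of client $i$ is *live* in slot $t$ if it has been listed fewer than $J$ times before $t$, and none of those slots was heard by a member of $\mathcal N(i)$. Let $\Lambda(t)$ be the set of live packets listed in slot $t$.

*Step 1: Lists of live packets grow slowly.* Let $P$ and $P'$ be distinct members of $\Lambda(t)$, with owners $i\neq i'$. By (L1), client $i'$ heard an earlier slot listing $P$. Since $P$ is live, $i'\notin\mathcal N(i)$. Hence no punctured line contains two owners of packets in $\Lambda(t)$.

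Suppose slot $t$ is the $r$-th listing of $P\in\Lambda(t)$. By (L1), all the other owners lie in the $r-1$ punctured lines that heard the earlier listings of $P$. Therefore
$$|\Lambda(t)|\le r\le J. \tag{5}$$

*Step 2: Two kinds of delivered packets.* Consider a packet of client $i$ that is listed in some slot heard by $i$. Let its $r$-th listing be the first one heard by a member of $\mathcal N(i)$. Call the packet *early* if $r\le J$, and *late* otherwise.

An early packet belongs to $\Lambda(t)$ in some slot $t$ whose reception set meets $\mathcal N(i)$. The set $\Lambda(t)$ is fixed before $T(t)$ is drawn. By (5) and Lemma 5, the expected number of early packets is at most $nJq^{4-d}=n/q$.

To count the late packets, let every slot pay $1/|\Lambda(t)|$ to each member of $\Lambda(t)$. The total payment is at most $n$. A late packet is live at each of its first $J$ listings, so by (5) it collects at least $H_J$. There are therefore at most $n/H_J$ late packets.

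By (L2), with probability tending to 1 every packet is early or late. So $\sum_iR_i\le1/H_J+1/q$, and $H_J\ge(d-5)\ln q$ completes the proof. ∎

*Remark:* The proof does not use how the qualities are generated. The bound also holds if the source knows them in advance or chooses them itself.

## VI. The Combined Result

### A. The Largest Gains for $K$ Flows

**Proposition 4.** In the model of Section II, as $K\to\infty$,
$$\big(\tfrac12-o(1)\big)\ln K\ \le\ G(K)\ \le\ (1+o(1))\ln K,\qquad G_{\rm sep}(K)=(1+o(1))\ln K .$$
Moreover, there are $K$-client channels on which XOR premixing achieves sum rate $1-o(1)$, while every overhearing-based scheme has sum rate at most $(2+o(1))/\ln K$.

*Proof of the lower bounds:* Fix $d\ge6$ and a type. Take the largest $s$ with $N=2^{sk}\le K$, and add $K-N$ clients that never hear anything. Then $\ln q=(\ln K)/k-O(1)$. By Proposition 2 and (3), premixing achieves sum rate $1-o(1)$.

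For Type II, Proposition 3 gives
$$\max_{R\in\mathcal C_{\rm ob}}\sum_iR_i\le\Big(\frac{2d+1}{d-5}+o(1)\Big)\frac1{\ln K}.$$
For Type I, Proposition 2 gives
$$\max_{R\in\mathcal C_{\rm sep}}\sum_iR_i=\frac1{H_g}=\Big(\frac{d+1}{d-1}+o(1)\Big)\frac1{\ln K}.$$
These estimates hold for every fixed $d$. Letting $d$ grow slowly enough with $K$ proves both lower bounds and the last claim.

*Proof of the upper bounds:* Let $K\ge3$ and $M=\lceil K\ln K\rceil$. Fix any channel and any weights, numbered so that $w_1\ge\dots\ge w_K\ge0$.

For each quality $c$, choose $j$ maximizing $w_jp_c([j])$, and put $p=p_c([j])$. Qualities with $p=0$ can be skipped. For $i\le j$, let $r_i$ be the probability that $i$ is the smallest member of the reception set. Then $\sum_{i\le j}r_i=p$.

Keep only the clients $i\le j$ with $r_i\ge p/M$. Their total probability $\rho$ is at least $(1-K/M)p$. Let each of them ignore every slot in which it is not the smallest receiver. Lemma 3 now gives rates $r_i/H_M$ under quality $c$, with weighted sum at least
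$$\frac{1-K/M}{H_M}\,w_j\,p_c([j]).$$

Running these schemes side by side yields a rate vector in $\mathcal C_{\rm ob}\cap\mathcal C_{\rm sep}$. Comparison with Lemma 2 shows that both gains are at most $H_M/(1-K/M)=(1+o(1))\ln K$. ∎

### B. Scope and Practical Issues

*The baseline:* The lower bounds on $G$ concern Definition 1, including its limit of one listed packet per client. The lower bound on $G_{\rm sep}$ and all the upper bounds on capacity hold for arbitrary codes.

*The channels:* The large gains use many qualities and strongly correlated receptions. Convergence in (3) is slow, and we do not count the cost of distributing the acknowledgements. Proposition 4 is an asymptotic statement and predicts no large gain for a small cell.

*Open points:* We have not closed the factor of 2 in $G(K)$. Nor do we determine whether the premixing gain is unbounded when the clients' erasures are independent given the quality.

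## VII. Conclusion

Measured against overhearing-based coding, premixing gains at most a factor of $8/7$ for two flows, and the example of Kuo and Wang attains this value. For $K$ flows with correlated receptions, the largest gain is of order $\log K$. There are downlinks on which every quality alone has vanishing sum capacity and every overhearing-based scheme has vanishing throughput, yet premixing delivers almost one packet per slot.

## Appendix A: Proof of Lemma 2

Assume that $\pi$ is the identity, condition on the common randomness, and measure entropy in packets. Let $D_j$ be the data of client $j$, and let $X(t)$ be the packet sent in slot $t$. Let $O_j^t$ be everything heard by clients $1,\dots,j$ up to slot $t$. Let $\Omega^t$ be the qualities and reception sets up to slot $t$. Put
$$h_j(t,c)=H\big(X(t)\mid D_1,\dots,D_j,O_j^{t-1},\Omega^{t-1},\mathsf{cq}(t)=c\big).$$
Then $1\ge h_0\ge h_1\ge\dots\ge h_K\ge0$.

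The pair $(\mathsf{cq}(t),T(t))$ is independent of the data and the past. Given $\mathsf{cq}(t)$, the set $T(t)$ is also independent of these together with $X(t)$. Fano's inequality and the chain rule give
$$\begin{aligned}
nR_j-o(n)&\le I(D_j;O_j^n,\Omega^n\mid D_1,\dots,D_{j-1})\\
&=\sum_{t,c}f_c\,p_c([j])\,I\big(D_j;X(t)\mid D_1,\dots,D_{j-1},O_j^{t-1},\Omega^{t-1},\mathsf{cq}(t)=c\big)\\
&\le\sum_{t,c}f_c\,p_c([j])\,\big(h_{j-1}(t,c)-h_j(t,c)\big).
\end{aligned}$$
Multiply by $w_j$ and sum over $j$. For each $(t,c)$ the differences $h_{j-1}-h_j$ are nonnegative and sum to at most 1, which gives the bound. ∎

## Appendix B: Proof of Lemma 3

*The scheme:* For each nonempty set $S$ of clients, the source keeps a queue $Q_S$ of binary linear forms in the original packets. Every *pending* packet $P$ of client $i$ has a label $S\ni i$ and a representative $v_P$, which is an entry of $Q_S$. Different pending packets of one client use different entries.

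Initially all packets are pending. Those of client $i$ fill $Q_{\{i\}}$ and represent themselves, and the other queues are empty. We maintain the following invariant.

> The forms heard by client $i$, together with the representatives of its pending packets, span every entry of every $Q_S$ with $i\in S$.

The sets $S$ are processed in order of increasing size. While some pending packet has label $S$, the source sends the XOR $x$ of a uniformly random subset of the entries of $Q_S$.

For each $i\in S$, expand every entry of $Q_S$ in the spanning family of client $i$, with each of its representatives expanded as itself. Adding these expansions gives an expansion of $x$. If some packet of $i$ with label $S$ has coefficient 1 in it, list one such packet. When $i$ has $m\ge1$ packets with this label, their coefficients are uniform, so one is listed with probability $1-2^{-m}$.

The update depends on the client $j$ that hears the slot, if any:

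* If $j\in S$, the listed packet of $j$, if there is one, stops being pending.
* If $j\notin S$, append $x$ to $Q_{S\cup\{j\}}$. Give every listed packet the label $S\cup\{j\}$ and the representative $x$.

A representative is only ever exchanged for a form in which it has coefficient 1, so no client's span shrinks. A new entry of $Q_{S\cup\{j\}}$ lies in the span of each $i\in S$ and was heard by $j$. The invariant is therefore preserved. When nothing is pending, every client decodes. Conditions (L1) and (L2) hold by the way labels grow and packets stop being pending.

*The duration:* Follow one packet of client $i$ through the slots that list it. Its label consists of $i$ and the clients that have heard those slots, and it stops being pending when $i$ hears one.

Give these slots independent exponential durations of mean 1. The first hearing times of the clients are then independent exponentials with rates $r_j$. So the expected number of listings with label $S$ is
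$$\sigma_{i,S}=\int_0^\infty\frac{\phi_\tau(S)}{e^{r_i\tau}-1}\,d\tau,\qquad \phi_\tau(S)=\prod_{j\in S}(1-e^{-r_j\tau})\prod_{j\notin S}e^{-r_j\tau}.$$

Different packets of one client are listed in disjoint slots, each chosen before its reception is drawn. Their histories are therefore i.i.d. In the phase for $S$, the expected number of slots in which $i$ has a packet with label $S$ but lists none is at most $\sum_{m\ge1}1/((2^m-1)r_i)$, which is finite. By the law of large numbers, this phase lasts $n\max_{i\in S}r_i\sigma_{i,S}+o(n)$ slots with probability tending to 1.

Finally, put $r_0=\rho/M$. The function $r\mapsto r/(e^{r\tau}-1)$ is decreasing, and $\sum_{S\ne\emptyset}\phi_\tau(S)=1-e^{-\rho\tau}$. Substituting $y=e^{-r_0\tau}$ gives
$$\sum_{S\neq\emptyset}\max_{i\in S}r_i\sigma_{i,S}\le\int_0^\infty\frac{r_0\,(1-e^{-\rho\tau})}{e^{r_0\tau}-1}\,d\tau=\int_0^1\frac{1-y^M}{1-y}\,dy=H_M .\qquad∎$$
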